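# The minimax rate of community detection in sparse latent eigenmodels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the minimax misclustering exponent for the sparse latent eigenmodel with two balanced Gaussian communities. Gao, Ma and Yuan obtained it when the community mean is an eigenvector of the matrix defining the model, and left the general case open. The answer depends on $D\tau^4$, where $D$ is the scale of the degrees and $\tau$ is the spread of the latent positions. Edge counting is optimal when $D\tau^4\to0$. Otherwise the optimal exponent is in general strictly larger, and it is given by a matrix fixed point equation. A polynomial-time method that uses the model parameters attains it.

## 1 Introduction

Latent space models explain the edges of a network through unobserved positions of its nodes [11]. Unlike blockmodels, they allow two members of one community to prefer different neighbors. This paper asks whether it pays to learn these individual differences when the only goal is to recover the communities.

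We work with the latent eigenmodel of Hoff [10], in the form studied by Gao, Ma and Yuan [7]. Node $i\in[n]$ has an unknown label $\sigma_i\in\{\pm1\}$, a degree parameter $\alpha_i\sim F_\alpha$, and a position $z_i=\sigma_i\mu+\tau g_i$ with $g_i\sim N(0,I_d)$. These random variables are independent. Given them, the entries $A_{ij}=A_{ji}$, $i<j$, of the adjacency matrix are independent Bernoulli variables with means

$$P_{ij}=\frac{\exp(\alpha_i+\alpha_j+z_i^\top Hz_j)}{1+\exp(\alpha_i+\alpha_j+z_i^\top Hz_j)},\tag{1}$$

and $A_{ii}=0$. The matrix $H$ is symmetric. We write $\alpha_i=\bar\alpha+\omega_i$ with $\bar\alpha$ deterministic, so that typical degrees have order $D=ne^{2\bar\alpha}$.

Theorem 3.1 of [7] bounds the error of spectral clustering followed by edge counting. The bound is the sum of a network term and the latent space term

$$\exp\Big\{-(1-\epsilon)\frac{\rho^2}{2\tau^2}\Big\},\qquad \rho=\frac{|\mu^\top H\mu|}{\|H\mu\|}.$$

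Theorem 3.2 of [7] gives a matching lower bound when $\mu$ is an eigenvector of $H$. Unless $H$ is a multiple of the identity, this excludes almost every $\mu$. Section 5 of [7] asks for the statistical limit and an optimal algorithm in the remaining cases.

### 1.1 Main contributions

On the theoretical side, we give an explicit quantity $\nu_n$ such that the minimax risk is $\nu_n^{1+o(1)}$. This holds for all $H$ and $\mu$ with $\mu^\top H\mu\ne0$, provided $\nu_n$ is at least some fixed power of $1/n$. For smaller $\nu_n$ we obtain exact recovery. When $D\tau^2\to\infty$ and the law of $\omega_i$ is fixed, $\nu_n=\exp\{-(1+o(1))\rho_*^2/(2\tau^2)\}$, with the following constant.

| Regime | $\rho_*$ |
|---|---|
| $D\tau^4\to0$ | $\rho$, the constant of [7] |
| $D\tau^4\to\lambda_0\in(0,\infty)$ | an intermediate value, given by (9) |
| $D\tau^4\to\infty$ | the length of the projection of $\mu$ on the range of $H$ |

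We also replace the conditions $D\gg\sqrt{\log n}$ and $\tau\lesssim1/\sqrt{\log n}$ of [7] by $D\to\infty$ and $\tau\to0$.

On the algorithmic side, we attain $\nu_n$ by adding one stage to edge counting. It estimates the vectors $g_j$ by message passing and then regresses each row of $A$ on these estimates. The scale $D\tau^4$ arises as follows. Edge counts see only $z_i^\top H\mu$. The other coordinates of $z_i$ act through $\tau z_i^\top Hg_j$, which carries information of order $D\tau^2$. This competes with the prior information $\tau^{-2}$ when $D\tau^4\asymp1$, and at that same scale the $g_j$ are only partly recoverable.

### 1.2 Relation to prior work

To our knowledge, [7] contains the best earlier results for this model. Minimax exponents for blockmodels, and the scheme of initializing on a subnetwork and refining locally, come from [18, 5, 6]. Recovery guarantees for other latent geometric models appear in [12, 14, 4, 1]. These do not give the error exponent for (1).

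Several tools are borrowed. Our initialization is a variant of convexified modularity maximization [3], analyzed by the method of Guédon and Vershynin [9]. Comparing trees with hidden and revealed boundaries follows Mossel, Neeman and Sly [15]. Closing the gap between them through a concave recursion with a unique fixed point follows Mossel and Xu [16]. Matrix recursions of this kind appear in low-rank estimation [13], and Lemma D.1 is a quantitative form of the branching approximation in [2]. Here the recursion governs the nuisance variables $g_j$, and its fixed point enters a large deviation exponent for the labels.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms and $\preceq$ for the positive semidefinite order. Positive constants $c,C$ may change between lines. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-a})$ for every $a$. Put

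$$\theta=e^{\omega},\quad \bar\theta=\mathbb E\theta,\quad \beta=\mu^\top H\mu,\quad t=t(z)=z^\top H\mu,\quad \lambda=D\tau^4,\quad K=\min(D,\tau^{-2}).$$

Let $\mathcal H=\operatorname{span}\{H\mu,H^2\mu,\dots\}$. The projection $\mu_H$ of $\mu$ on $\mathcal H$ is also its projection on the range of $H$. Let $\Pi$ be the projection on $(H\mu)^\perp$. For $M\succeq0$ define

$$V(M)=\Pi(I+\Pi M\Pi)^{-1}\Pi,\qquad G(M)=I-V(M).$$

## 2 Method

We use the following *blockwise refinement* twice. Split $[n]$ into $\lceil\log n\rceil$ blocks of nearly equal size. For each block $B$, run an initial procedure on the subnetwork on $B^c$, obtaining labels $\tilde\sigma=\tilde\sigma^B$. Label each $i\in B$ by a rule that uses this subnetwork and the edges from $i$ to $B^c$. Finally, reverse the labels given to $B$ if $\tilde\sigma^B$ disagrees with the first block's initial vector on most of their common nodes. Ties and undefined expressions are resolved arbitrarily.

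### 2.1 Initialization and edge counting

**Algorithm 1 (initialization).** Let $b=A\mathbf 1$. Maximize $\operatorname{sgn}(\beta)\langle A-bb^\top/\|b\|_1,X\rangle$ over $X\succeq0$ with unit diagonal. Output the signs of a leading eigenvector of the maximizer.

**Algorithm 2 (edge counting).** Apply blockwise refinement to Algorithm 1, with the rule $\hat\sigma_i=\operatorname{sgn}\big(\beta\sum_{j\notin B}A_{ij}\tilde\sigma_j\big)$.

These two algorithms use only $A$ and the sign of $\beta$.

### 2.2 Refinement with estimated positions

**A random tree.** A *type* is a triple $\xi=(s,\omega,g)$, with position $z=s\mu+\tau g$. Under $P_\pi$ its components are independent, $s=\pm1$ with probabilities $\pi_\pm$, and $\omega,g$ have their laws from the model. Primes refer to a second type. Let

$$\kappa(\omega,z;\xi')=\frac{e^{z^\top Hz'}}{1+e^{2\bar\alpha+\omega+\omega'+z^\top Hz'}},$$

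so that $P_{ij}=e^{2\bar\alpha}\theta_i\theta_j\kappa(\omega_i,z_i;\xi_j)$. In the tree $\mathcal T(D',\pi)$ the root has law $P_\pi$, and the children of a vertex of type $\xi$ form a Poisson process with intensity

$$D'\theta\theta'\kappa(\omega,z;\xi')\,P_\pi(d\xi').\tag{2}$$

We write $\mathbb P^*,\mathbb E^*$ when the law of the root is weighted by $\theta/\bar\theta$.

**Messages.** Set $x^{(0)}=0$. For $l\ge1$, consider a vertex with label $s$ and with $N_\pm$ children of label $\pm1$. Let $X$ be the sum of the children's messages $x^{(l-1)}$. The vertex has summary $\Sigma_l=(s,N_+,N_-,\lfloor X\rfloor)$, with coordinatewise rounding, except that $\Sigma_l=s$ if $N_++N_->\tau^{-7}$. Its message is $x^{(l)}=f_l(\Sigma_l)$, where $f_l$ is any table such that, at the root,

$$\|x^{(l)}\|\le\tau^{-1/2},\qquad \mathbb E^*\big\|x^{(l)}-\mathbb E^*[g\mid\Sigma_l]\big\|^2\le\tau^4.\tag{3}$$

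Thus $x^{(l)}$ depends only on the shape and labels of the tree to depth $l$. Appendix B constructs such tables by simulation, in expected polynomial time given sampling access to $F_\alpha$.

**Algorithm 3.** The inputs are $A$, the parameters $(H,\mu,\tau,F_\alpha)$, and tuning constants $L,\bar\lambda$. If $\lambda<1/\bar\lambda$ or $\tau<1/\log n$, return the output of Algorithm 2. Otherwise apply blockwise refinement to Algorithm 2 with the following rule.

1. Keep each edge independently with probability $\gamma=\min(1,\bar\lambda/\lambda)$, and call the result $A'$. Put $D'=\gamma|B^c|e^{2\bar\alpha}$.
2. Build tables for $\mathcal T(D',\hat\pi)$, where $\hat\pi$ gives the label proportions in $\tilde\sigma$.
3. For $j\notin B$, take the ball of radius $L$ around $j$ in the restriction of $A'$ to $B^c$, with labels $\tilde\sigma$. Ignore edges between nodes at distance $L$. If the ball is a tree, let $x_j$ be its message $x^{(L)}$. Otherwise let $x_j=0$.
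4. For $i\in B$, let $N_\pm=\sum_{j\notin B}A'_{ij}\mathbf 1(\tilde\sigma_j=\pm1)$ and $\hat r=\min\{1,2\bar\theta^2D'/(N_++N_-)\}$. Compute

$$\hat\zeta=\frac{\log(N_+/N_-)}{2\|H\mu\|^2}H\mu,\qquad \hat Y=\hat r\tau^3\sum_{j\notin B}A'_{ij}Hx_j,\qquad \hat M=\hat r\tau^4\sum_{j\notin B}A'_{ij}Hx_jx_j^\top H.$$

5. Set $\hat z=\hat\zeta+V(\hat M)(\hat Y-\hat M\hat\zeta)$ and $\hat\sigma_i=\operatorname{sgn}(\mu^\top\hat z)$.

Here $\hat\zeta$ estimates the component of $z_i$ along $H\mu$. Step 5 estimates the rest by ridge regression.

## 3 Theoretical results

### 3.1 A decision-theoretic framework

We keep the framework of [7]. The parameters $d,H,\mu$ are fixed with $\|H\|=1$, while $\tau$ and $F_\alpha$ may vary with $n$. The class $\mathcal P_n=\mathcal P_n(H,\mu,\tau,F_\alpha)$ consists of the models (1) with $|\sum_i\sigma_i|\le n\delta_n$, where $\delta_n\to0$. Only $\sigma$ varies within the class. The loss is

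$$\ell(\sigma,\hat\sigma)=\min_{s=\pm1}\frac1n\sum_{i=1}^n\mathbf 1(\hat\sigma_i\ne s\sigma_i).$$

### 3.2 Assumptions on model parameters

The following assumptions are in force throughout.

**Assumption 3.1.** The $\omega_i$ lie in $[\omega_{\min},\omega_{\max}]$ and $\mathbb E\theta^2\le C_0$, where $\omega_{\min}$ and $C_0$ are constants. Moreover $\bar\alpha+\omega_{\max}\to-\infty$ and $D\to\infty$.

**Assumption 3.2.** $\tau\to0$.

**Assumption 3.3.** $\beta\neq0$.

Each is weaker than the assumption with the same number in [7]. We make no eigenvector assumption.

### 3.3 A closely related estimation problem

Consider estimating $g$ at the root of the tree. If $(I-\Pi)g$ is known and one observes $Mg+N(0,M)$, the posterior covariance is $V(M)$. We will see that the children's messages supply an observation of nearly this form. This leads to the map

$$\mathcal F_\lambda(Q)=\mathbb E\big[\theta\,G\big(\lambda\cosh(\beta)\,\theta\,HQH\big)\big],\qquad Q\succeq0,\tag{4}$$

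whose iterates we denote by $\mathcal F_\lambda^l$.

**Lemma 3.1.** *The sequence $\mathcal F_\lambda^l(0)$ increases to a fixed point $Q_\lambda$. As quadratic forms on $\mathcal H$, the matrices $\mathcal F^l_\lambda(\bar\theta I)$ also converge to $Q_\lambda$. Both limits are uniform over bounded $\lambda$ and over laws with $\theta\ge e^{\omega_{\min}}$ and $\mathbb E\theta^2\le C_0$. For $\lambda>0$ the matrix $\mathcal F_\lambda^d(0)$ is positive definite on $\mathcal H$, uniformly so for $\lambda\ge1$.*

The next two lemmas connect these sequences to the tree. In both, $l$ is fixed, $\pi_+\to1/2$ and $\lambda'=D'\tau^4$.

**Lemma 3.2.** *If $\lambda'\asymp1$, then messages satisfying (3) obey*

$$\mathbb E[\theta\,x^{(l)}x^{(l)\top}\mid s]\succeq\mathcal F_{\lambda'}^l(0)-o(1)I.\tag{5}$$

The *exponential tree* is defined by (2) with $e^{z^\top Hz'}$ in place of $\kappa$. Let $O_l$ consist of its shape to depth $l$, the values $(s,\omega,(I-\Pi)g)$ at all those vertices, and the full types at depth $l$.

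**Lemma 3.3.** *If $\lambda'=O(1)$, then in the exponential tree $m=\mathbb E[g\mid O_l]$ obeys*

$$\mathbb E[\theta\,mm^\top\mid s]\preceq\mathcal F_{\lambda'}^l(\bar\theta I)+o(1)I.\tag{6}$$

### 3.4 Rates of convergence

Define

$$J(\theta)=\min_{z\in\mathbb R^d}\Big\{\frac{\|z-\mu\|^2}{2\tau^2}+D\bar\theta\theta\big(\cosh t(z)-1\big)+\frac{D\tau^2\theta}{2}z^\top HQ_\lambda Hz\Big\},\qquad \nu_n=\mathbb Ee^{-J(\theta)}.\tag{7}$$

The first term is the cost for a node to sit at $z$. The second measures how well edge counts separate $z$ from $-z$. The third is the further separation gained by estimating the neighbors' positions. Let $J_0$ and $\nu_{0,n}$ be defined without the third term. Lemma A.1 shows that $\log(1/\nu_n)\asymp\log(1/\nu_{0,n})\asymp K\to\infty$.

**Upper bounds.** We begin with edge counting.

**Proposition 3.1.** *Fix $\epsilon\in(0,1)$ and $a>0$. Uniformly over $\mathcal P_n$ and for large $n$, Algorithm 2 satisfies $\mathbb E\ell\le\nu_{0,n}^{1-\epsilon}+n^{-a}$. Moreover $\ell\le\nu_{0,n}^{1-\epsilon}+n^{-1/4}$ w.o.p.*

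This recovers the rate of [7, Theorem 3.1] under our weaker assumptions; see Remark C.1.

**Theorem 3.1.** *For every $\epsilon\in(0,1)$ there are constants $L,\bar\lambda$ such that Algorithm 3 satisfies, for every $a>0$ and all large $n$,*

$$\sup_{\mathcal P_n}\mathbb E\,\ell(\sigma,\hat\sigma)\le\nu_n^{1-\epsilon}+n^{-a}.$$

*Moreover $\sup_{\mathcal P_n}\mathbb P\{\ell(\sigma,\hat\sigma)>\nu_n^{1-\epsilon}\}\to0$.*

**Lower bounds.** The converse holds both in expectation and in probability.

**Theorem 3.2.** *Suppose that $n\delta_n\to\infty$ and $\log(1/\nu_n)=n^{o(1)}$. For every $\epsilon>0$ and all large $n$,*

$$\inf_{\hat\sigma}\sup_{\mathcal P_n}\mathbb E\,\ell(\sigma,\hat\sigma)\ge\nu_n^{1+\epsilon}.$$

*If also $n\nu_n^{1+\epsilon}\ge1$, then $\inf_{\hat\sigma}\sup_{\mathcal P_n}\mathbb P\{\ell(\sigma,\hat\sigma)>\nu_n^{1+\epsilon}\}\to1$.*

Let $n\delta_n\to\infty$. The two theorems give

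$$\inf_{\hat\sigma}\sup_{\mathcal P_n}\mathbb E\,\ell(\sigma,\hat\sigma)=\nu_n^{1+o(1)}\qquad\text{whenever }\nu_n\ge n^{-O(1)}.\tag{8}$$

They also show that exact recovery is possible if $\liminf\log(1/\nu_n)/\log n>1$, and impossible if the $\limsup$ is below 1. When $\lambda\to0$, Lemma A.1 gives $\nu_{0,n}=\nu_n^{1+o(1)}$, so edge counting attains (8). The next result describes what happens as $\lambda$ grows.

**Corollary 3.1.** *Suppose that the law of $\theta$ is fixed, with essential infimum $\theta_{\min}$. Let $D\tau^2\to\infty$ and $\lambda\to\lambda_0\in[0,\infty]$. Then $2\tau^2\log(1/\nu_n)\to\rho_*^2(\lambda_0)$, where*

$$\rho_*^2(\lambda)=\mu^\top G(\lambda\theta_{\min}HQ_\lambda H)\mu,\qquad \rho_*(0)=\rho,\qquad\rho_*(\infty)=\|\mu_H\|.\tag{9}$$

*The function $\rho_*$ is constant if $\mu_H$ is an eigenvector of $H$, and strictly increasing otherwise.*

## 4 An example

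Let $H=\operatorname{diag}(1,-1)$, $\mu=(\cos\varphi,\sin\varphi)^\top$ with $0<\varphi<\pi/4$, and $\theta\equiv1$. Then $\rho=\beta=\cos2\varphi$. In an orthonormal basis starting with $H\mu$ we have $Q_\lambda=\operatorname{diag}(1,q)$, where

$$y=1-\beta^2+q\beta^2,\qquad q=\frac{\lambda y\cosh\beta}{1+\lambda y\cosh\beta},\qquad \rho_*^2(\lambda)=\beta^2+(1-\beta^2)\frac{\lambda y}{1+\lambda y}.$$

As $\lambda\to\infty$, the optimal exponent exceeds that of [7] by the factor $1/\cos^22\varphi$, which can be arbitrarily large.

Take $\varphi=\pi/6$ and $\tau^{-2}=4\log n$. The bound of [7] allows at least $\sqrt n$ misclustered nodes, however large the degrees are. Solving $\rho_*^2(\lambda)=1/2$ shows that exact recovery has a sharp threshold at $D\approx9.52\log^2n$.

## 5 Discussions

The last stage of Algorithm 3 needs the model parameters. The minimax problem permits this, since they are fixed within $\mathcal P_n$. We have not shown that the rate can be attained adaptively when $\lambda$ stays away from zero. When $\nu_n$ is below every power of $1/n$, we prove exact recovery but do not identify the exponent of the expected loss. The case $\beta=0$ and the case of more than two communities are not treated here.

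## References

1. K. Avrachenkov, L. S. Sibemberg and A. Van Werde. Spectral graph clustering with inhomogeneous latent geometry. arXiv:2608.11321, 2026.
2. B. Bollobás, S. Janson and O. Riordan. The phase transition in inhomogeneous random graphs. *Random Structures Algorithms* 31, 2007.
3. Y. Chen, X. Li and J. Xu. Convexified modularity maximization for degree-corrected stochastic block models. *Ann. Statist.* 46, 2018.
4. M. Fernandez V and Y. Zhu. Spectral concentration and recovery in sparse high-dimensional random geometric graphs. arXiv:2607.14304, 2026.
5. C. Gao, Z. Ma, A. Y. Zhang and H. H. Zhou. Achieving optimal misclassification proportion in stochastic block models. *J. Mach. Learn. Res.* 18, 2017.
6. C. Gao, Z. Ma, A. Y. Zhang and H. H. Zhou. Community detection in degree-corrected block models. *Ann. Statist.* 46, 2018.
7. F. Gao, Z. Ma and H. Yuan. Community detection in sparse latent space models. *J. Mach. Learn. Res.* 23(322), 2022. Numbering follows arXiv:2008.01375.
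8. R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 1995.
9. O. Guédon and R. Vershynin. Community detection in sparse networks via Grothendieck's inequality. *Probab. Theory Related Fields* 165, 2016.
10. P. D. Hoff. Modeling homophily and stochastic equivalence in symmetric relational data. *NIPS* 20, 2008.
11. P. D. Hoff, A. E. Raftery and M. S. Handcock. Latent space approaches to social network analysis. *J. Amer. Statist. Assoc.* 97, 2002.
12. C. Ke and J. Honorio. Information-theoretic limits for community detection in network models. arXiv:1802.06104, 2018.
13. T. Lesieur, F. Krzakala and L. Zdeborová. Constrained low-rank matrix estimation: phase transitions, approximate message passing and applications. arXiv:1701.00858, 2017.
14. S. Li and T. Schramm. Spectral clustering in the Gaussian mixture block model. arXiv:2305.00979, 2023.
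15. E. Mossel, J. Neeman and A. Sly. Belief propagation, robust reconstruction and optimal recovery of block models. *Ann. Appl. Probab.* 26, 2016.
16. E. Mossel and J. Xu. Density evolution in the degree-correlated stochastic block model. arXiv:1509.03281, 2015.
17. H. L. Van Trees. *Detection, Estimation, and Modulation Theory, Part I.* Wiley, 1968.
18. A. Y. Zhang and H. H. Zhou. Minimax rates of community detection in stochastic block models. *Ann. Statist.* 44, 2016.

## A Proof of Lemma 3.1 and Corollary 3.1

Completing the square gives

$$u^\top G(M)u=\min_{w\perp H\mu}\{\|u-w\|^2+w^\top Mw\},\quad\text{attained at }w=V(M)u.\tag{10}$$

Writing $V=V(M)$, the definition also gives

$$V+VM\Pi=\Pi,\qquad V(I+M)V=V,\qquad \|V(M)-V(M')\|\le\|M-M'\|.\tag{11}$$

Hence $G$ and $\mathcal F_\lambda$ are increasing and concave for $\preceq$, and $\mathcal F_\lambda$ is $C\lambda$-Lipschitz.

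*Proof of Lemma 3.1.* Since $0\preceq\mathcal F_\lambda\preceq\bar\theta I$, the two sequences converge monotonically to fixed points $Q_\lambda\preceq\bar Q$. The case $\lambda=0$ is trivial, so let $\lambda>0$.

By (10), $\ker G(M)=\{u\perp H\mu:Mu=0\}$. Induction gives $\ker\mathcal F_\lambda^l(0)=\{H\mu,\dots,H^l\mu\}^\perp$. Thus $\mathcal F^d_\lambda(0)$ is positive definite on $\mathcal H$. Uniformity for $\lambda\ge1$ follows by comparison with $\lambda=1$ and $\theta\equiv e^{\omega_{\min}}$.

Both $H$ and $\Pi$ preserve $\mathcal H$ and $\mathcal H^\perp$. All iterates are therefore block diagonal, and we may restrict them to $\mathcal H$. There, let $a\in(0,1]$ be maximal with $Q_\lambda\succeq a\bar Q$. As $\mathcal F_\lambda^d$ is increasing and concave,

$$Q_\lambda\succeq\mathcal F_\lambda^d(a\bar Q)\succeq a\bar Q+(1-a)\mathcal F_\lambda^d(0).$$

Maximality forces $a=1$.

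The admissible laws of $\theta$ form a weakly compact set on which $\theta$ is uniformly integrable. The trace on $\mathcal H$ of $\mathcal F_\lambda^l(\bar\theta I)-\mathcal F_\lambda^l(0)$ is continuous in $\lambda$ and the law, and decreases to zero. Dini's theorem gives uniformity. ∎

**Lemma A.1.** *Let $\theta^\circ=\min(\theta,2\bar\theta)$.*

(a) $c\min(D\theta,\tau^{-2})\le J_0(\theta)\le J(\theta)\le\mu^\top G(\lambda\theta HQ_\lambda H)\mu/(2\tau^2)\le\|\mu_H\|^2/(2\tau^2)$.

(b) $\nu_n\le\mathbb Ee^{-J(\theta^\circ)}\le2\mathbb E[e^{-J(\theta)}\mathbf 1(\theta\le2\bar\theta)]\le2\nu_n$ *and* $\log(1/\nu_n)\asymp K$. *The same holds for $J_0$ and $\nu_{0,n}$.*

(c) $\nu_n\le\nu_{0,n}\le2\nu_n\exp\{C_1K\max(\lambda,\tau^2)\}$ *for a constant $C_1$.*

(d) *As $\lambda\to\infty$, both $2\tau^2J(\theta)$ and $\mu^\top G(\lambda\theta H\mathcal F^l_\lambda(0)H)\mu$ tend to $\|\mu_H\|^2$, uniformly in $\theta$ and $l\ge d$.*

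*Proof.* For the lower bound in (a), either $|t-\beta|\ge|\beta|/2$ or $|t|\ge|\beta|/2$. For the upper bounds, restrict (7) to $z\perp H\mu$, and then take $z=\mu-\mu_H$. In particular the minimizers satisfy $\|z-\mu\|\le\|\mu\|$.

Part (b) follows because $J$ is increasing, $\mathbb P(\theta\le2\bar\theta)\ge1/2$, and the choice $z=\mu$ gives $J(\theta)\le CD\theta$.

For (c), insert the minimizer for $J_0$ into (7). This gives $J(\theta^\circ)\le J_0(\theta^\circ)+C_1D\tau^2$, and $D\tau^2\le K\max(\lambda,\tau^2)$.

For (d), $H$ is invertible on $\mathcal H$. Let $z_H$ be the projection of $z$ on $\mathcal H$. By Lemma 3.1, for $\lambda\ge1$ both quantities are at least

$$\min_z\{\|z-\mu\|^2+c\lambda\|z_H\|^2\}=\frac{c\lambda}{1+c\lambda}\|\mu_H\|^2.$$

Both are at most $\|\mu_H\|^2$. ∎

*Proof of Corollary 3.1.* The case $\lambda_0=\infty$ is Lemma A.1(d). Otherwise, by (b), we may restrict to $\theta\le2\bar\theta$. The minimizer in (7) is bounded and has $\cosh t-1\le C/(D\tau^2)\to0$. Replacing it by $\Pi z$ and using (a) gives

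$$2\tau^2J(\theta)=\mu^\top G(\lambda\theta HQ_\lambda H)\mu+o(1).$$

The main term is increasing in $\theta$ and, by Lemma 3.1, continuous in $(\lambda,\theta)$. Every neighborhood of $\theta_{\min}$ has fixed positive probability, which proves the limit.

With $M=\lambda\theta_{\min}HQ_\lambda H$ we have

$$\rho_*^2(\lambda)=\|\mu_H\|^2-(\Pi\mu_H)^\top(I+\Pi M\Pi)^{-1}\Pi\mu_H.$$

On $\mathcal H$, the matrix $M$ is strictly increasing in $\lambda$. The vector $\Pi\mu_H$ lies in $\mathcal H$, and it vanishes exactly when $\mu_H$ is an eigenvector. ∎

## B Proof of Lemmas 3.2 and 3.3

Give a type the *weight* $W=\theta e^{\|z\|^2/2}$. Then $W\ge c$, $\mathbb EW^2\le C$ and $\theta\theta'e^{z^\top Hz'}\le WW'$. Hence for $D'\ge1$, in either tree and under $\mathbb P$ or $\mathbb P^*$,

$$\text{the expected total weight up to depth }l\text{ is }O(D'^l).\tag{12}$$

Assumption 3.1 also gives $\theta\le e^{-\bar\alpha}\le\sqrt n$ for large $n$. Put $R=3\|\mu\|+1$, so that $\mathbb P(\|z\|>R)\le e^{-\|\mu\|^2/\tau^2}$ for large $n$. Let $\mathcal D=[\omega_{\min},\omega_{\max}]\times\{\|z\|\le R\}$.

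**Computing the tables.** Algorithm 3 needs tables only when $\tau\ge1/\log n$ and $D'\asymp\tau^{-4}$. Then $\Sigma_l$ takes $\tau^{-O(1)}=n^{o(1)}$ values. Given the earlier tables, simulate $n$ trees from $\mathbb P^*$. Rejection sampling does this in expected polynomial time, by (12) and $\theta\le\sqrt n$.

Let $f_l$ be the average of $g\mathbf 1(\|g\|\le\tau^{-1/2})$ over the simulated roots with a given summary, or zero if there are none. By Hoeffding's inequality, w.o.p. this average is within $n^{-1/5}$ of its mean for every summary of probability at least $n^{-1/2}$. The other summaries have total probability at most $n^{-1/2+o(1)}$. So (3) holds w.o.p.

### B.1 Proof of Lemma 3.2

We write $o_1,O_1$ for bounds that hold uniformly on $\mathcal D$, both for a function of $(\omega,z)$ and for its first derivatives. Since $e^{2\bar\alpha+\omega+\omega'}=o(1)$ uniformly, Taylor expansion in $\tau g'$ gives

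$$\kappa(\omega,z;\xi')=\kappa_0+\tau\big(e^{s't}Hz+o_1(1)\big)^\top g'+O_1(\tau^2e^{\|g'\|}).\tag{13}$$

Here $\kappa_0=e^{s't}+o_1(1)$ is the value at $g'=0$. Its derivatives of order at most two in $(\omega,z,\omega')$ are bounded.

**Step 1: what the counts reveal.** Given the root's type, $N_\pm$ are Poisson with means $\Lambda_\pm(\omega,z)$, which are at least $c\tau^{-4}$ on $\mathcal D$. By (13),

$$\Psi(\omega,z):=(\log\Lambda_+,\log\Lambda_-)=\text{const}+(\omega+t,\omega-t)+o_1(1).$$

Thus $\Psi$ is uniformly bi-Lipschitz on the part of $\mathcal D$ where $z-s\mu$ is parallel to $H\mu$ and has length at most 1. Let $(\tilde\omega,\tilde z)$ minimize the distance from $\Psi$ to $(\log N_+,\log N_-)$ over that set. Take a fixed point of the set if a count vanishes or $\Sigma_l=s$. This defines a function of $\Sigma_l$ for every $l\ge1$.

Put $z_\parallel=s\mu+\tau(I-\Pi)g$, so that $t(z_\parallel)=t(z)$. If $\|g\|\le1/\tau$ and $\Sigma_l\neq s$, then

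$$\Delta:=|\tilde\omega-\omega|+\|\tilde z-z_\parallel\|\le C\sum_\pm|\log(N_\pm/\Lambda_\pm)|+o(\tau)\|g\|.$$

A Poisson variable with mean $\Lambda$ satisfies $\mathbb E\min\{1,\log^2(N/\Lambda)\}\le C/\Lambda$. Also $\mathbb P^*(\Sigma_l=s)=O(\tau^3)$ by (12). Therefore

$$\mathbb E^*\min(1,\Delta^2)=o(\tau^2).\tag{14}$$

**Step 2: moments of a message.** Write $x=x^{(l)}$. If $f$ and its derivative are bounded by 1, then $\mathbb E^*[xf(\omega)\mid s]=o(\tau)$, uniformly in $f$. This is trivial for $l=0$. For $l\ge1$, independence of $g$ and $(s,\omega)$ gives

$$\mathbb E^*[xf(\omega)\mid s]=\mathbb E^*[(x-g)(f(\omega)-f(\tilde\omega))\mid s]+\mathbb E^*[(x-g)f(\tilde\omega)\mid s].$$

The first term is $o(\tau)$ by (14) and Cauchy–Schwarz. The second is $O(\tau^2)$ by (3).

Apply this to $\kappa_0$ and its first derivatives in $(\omega,z)$, viewed as functions of $\omega'$. By (3) we also have $\mathbb E^*[xg^\top\mid s]=\mathbb E^*[xx^\top\mid s]+o(1)$. With $\Gamma_l(t)=\mathbb E[\theta'e^{s't}x'x'^\top]$, expansion (13) now yields

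$$\bar x(\omega,z):=\mathbb E[\theta'\kappa x']=\tau\Gamma_l(t)Hz+o_1(\tau),\qquad \mathbb E[\theta'\kappa x'x'^\top]=\Gamma_l(t)+o(1).\tag{15}$$

For the second identity, note that $\kappa=e^{s't}+o(1)$ when $\|g'\|\le\tau^{-1/2}$. On the complement, use $\|x'\|^2\le1/\tau$ and the Gaussian tail.

**Step 3: the recursion.** Claim (5) is trivial for $l=0$. Assume it at level $l$. Work under $\mathbb P^*$ given $s$, where $\theta$ is tight. Let $X$ be the sum of the children's messages $x^{(l)}$, and put

$$M=\lambda'\theta H\Gamma_l(s\beta)H,\qquad U=\tau^2H\big(X-D'\theta\bar x(\omega,z)\big).$$

Given the root's type, $U$ has mean zero. By (15) its covariance is $M+o(1)$, uniformly for bounded $(\theta,g)$.

The statistic $Y=\tau^2H(\lfloor X\rfloor-D'e^{\tilde\omega}\bar x(\tilde\omega,\tilde z))$, set to zero if $\Sigma_{l+1}=s$, is a function of $\Sigma_{l+1}$. The function $\tau^2D'e^\omega\bar x$ has derivatives $O(\theta/\tau)$. By (14), replacing $(\tilde\omega,\tilde z)$ by $(\omega,z_\parallel)$ changes $Y$ by $o_P(1)$. Since $z-z_\parallel=\tau\Pi g$ and $t(z)=t(z_\parallel)$, (15) gives

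$$Y=M\Pi g+U+o_P(1).$$

Let $\tilde M$ be $M$ with $e^{\tilde\omega}$ in place of $\theta$, and set $\tilde g=(\tilde z-s\mu)/\tau+V(\tilde M)Y$. By (11),

$$g-\tilde g=V(M)(g-U)+o_P(1).$$

To pass to second moments, take a unit vector $u$ and clip $u^\top\tilde g$ to $[-a,a]$. Clipping is a contraction. Splitting on $\mathcal C=\{\theta,\|g\|\le a'\}$ and using $V(I+M)V=V$, the $L^2$ error of the clipped estimator of $u^\top g$ is at most

$$\big\|(|u^\top g|-a)_+\big\|_{L^2}+\Big(\mathbb E^*[u^\top V(M)u\mid s]+4a^2\mathbb P^*(\mathcal C^c)+o(1)\Big)^{1/2}.$$

The conditional mean given $\Sigma_{l+1}$ does at least as well. Let $n$, then $a'$, then $a$ tend to infinity. Using (3), we obtain

$$\mathbb E[\theta x^{(l+1)}x^{(l+1)\top}\mid s]\succeq\mathbb E[\theta G(M)\mid s]-o(1)I.$$

The induction hypothesis gives $\Gamma_l(s\beta)\succeq\cosh(\beta)\mathcal F^l_{\lambda'}(0)-o(1)I$. Since $\mathcal F_{\lambda'}$ is increasing and Lipschitz, (5) follows at level $l+1$. ∎

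### B.2 Proof of Lemma 3.3

We use the matrix van Trees inequality [17, 8]. If $u$ is standard normal and the observation comes from a regular family with Fisher information $\mathcal I(u)$, then every estimator satisfies

$$\mathbb E(\hat u-u)(\hat u-u)^\top\succeq(I+\mathbb E\mathcal I(u))^{-1}.$$

For $l=0$, (6) is immediate. Assume it at level $l$. The observation $O_{l+1}$ consists of $(s,\omega,(I-\Pi)g)$ and the children's observations $O'_l$. Put

$$m_0=\mathbb E[e^{\tau z^\top Hg'}\mid O_l'],\qquad m_1=\mathbb E[g'e^{\tau z^\top Hg'}\mid O_l'].$$

Given the root's type, the $O_l'$ form a Poisson process with intensity $D'\theta\theta'e^{s't}m_0\,\mathbb P(dO'_l)$. The intensity is positive and smooth in $\Pi g$, and $t$ does not depend on $\Pi g$. The Fisher information for $\Pi g$ is therefore

$$\mathcal I=\lambda'\theta\,\Pi H\,\mathbb E[\theta'e^{s't}m_1m_1^\top/m_0]\,H\Pi.$$

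Let $m'=\mathbb E[g'\mid O_l']$. By Jensen's inequality, $m_0^{-1}-1$ and $m_1-m'$ are $O(\tau\|z\|e^{C\tau^2\|z\|^2})$ in each $L^p(\mathbb P^*)$. If $\|(I-\Pi)g\|\le\tau^{-1/2}$, then $t=s\beta+o(1)$. In that case the average of $\mathcal I$ over $\Pi g$ is at most $\Pi M\Pi$, where

$$M=\lambda'\cosh(\beta)\,\theta H\big(\mathcal F_{\lambda'}^l(\bar\theta I)+o(1)I\big)H.$$

The van Trees inequality bounds the error covariance of $\mathbb E[g\mid O_{l+1}]$, given $(s,\omega,(I-\Pi)g)$, from below by $V(M)$. Multiply by $\theta$, average, and subtract from $\bar\theta I$. This gives (6) at level $l+1$. ∎

## C Proof of Proposition 3.1

Below, $\pi$ denotes the true label proportions in the network under consideration.

**Lemma C.1.** *For each $f$ with $|f|\le W$, w.o.p. $|n^{-1}\sum_jf(\xi_j)-\int f\,dP_\pi|\le n^{-1/5}$, with failure probability uniform in $f$. Moreover, w.o.p. $\max_jW_j\le n^{0.51}$ and*

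$$\frac1n\sum_{j\in S}W_j\le C\sqrt{|S|/n}+n^{-1/5}\quad\text{for all }S\subset[n].\tag{16}$$

*Proof.* Every fixed moment of $e^{\|z\|^2/2}$ is eventually bounded and $\theta\le\sqrt n$. This bounds the maximum. The first claim is Bernstein's inequality for $f\mathbf 1(W\le n^{0.51})$, which has bounded variance and truncation bias $O(n^{-0.51})$. For (16), use $W\le y+W\mathbf 1(W>y)$ with $y=\sqrt{n/|S|}$, and a union bound over $|S|$. ∎

W.o.p. only $o(n)$ nodes have $\|g_j\|>\tau^{-1/2}$. By (16), any $o(n)$ nodes have total weight $o(n)$. We always have $P_{ij}\le(D/n)W_iW_j$. If $\|z_i\|\le R$ and $\|g_j\|\le\tau^{-1/2}$, then uniformly

$$P_{ij}=(1+o(1))\frac Dn\theta_i\theta_je^{\sigma_jt(z_i)}.\tag{17}$$

**Step 1: initialization.** Let $\|E\|_\square=\max_{u,v\in\{\pm1\}^n}u^\top Ev$. By the preceding facts, w.o.p. $P$ is within $o(nD)$ in entrywise $\ell_1$ norm of the matrix with entries

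$$\frac Dn\theta_i\theta_j(\cosh\beta+\sigma_i\sigma_j\sinh\beta).$$

Bernstein's inequality and a union bound over $u,v$ give $\|A-P\|_\square\le Cn\sqrt D$ w.o.p. It follows that $\sum_i|b_i-D\bar\theta\theta_i\cosh\beta|=o(nD)$. Hence $A-bb^\top/\|b\|_1$ is within $o(nD)$ in $\|\cdot\|_\square$ of the matrix with entries $(D/n)\theta_i\theta_j\sigma_i\sigma_j\sinh\beta$.

Grothendieck's inequality (see [9]) gives $|\langle E,X\rangle|\le2\|E\|_\square$ for every $X\succeq0$ with unit diagonal. Comparing the maximizer $\hat X$ with $\sigma\sigma^\top$, we get

$$\sum_{i,j}\theta_i\theta_j(1-\sigma_i\sigma_j\hat X_{ij})=o(n^2).$$

So $\|\hat X-\sigma\sigma^\top\|_{\rm F}=o(n)$. By the Davis–Kahan theorem, Algorithm 1 has loss $o(1)$ w.o.p.

**Step 2: edge counting.** Step 1 applies to each subnetwork $B^c$, so w.o.p. the final alignment is correct. The same network is generated by $(-\sigma,-g)$. Within a block we may therefore suppose that $\tilde\sigma$ is close to $\sigma$ rather than to $-\sigma$.

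Condition on the subnetwork and its types. By (16) and (17), w.o.p., uniformly in $(\omega_i,z_i)\in\mathcal D$,

$$\sum_{j\notin B:\tilde\sigma_j=\pm1}P_{ij}=\tfrac12D\bar\theta\theta_i\big(e^{\pm t}+o(1)\big).\tag{18}$$

Take $\sigma_i=1$; the other case is symmetric. Put $p=D\bar\theta\theta_i$ and $v=\tau^2\|H\mu\|^2$, so that $t\sim N(\beta,v)$. Then

$$J_0(\theta_i)=\min_h\Big\{\frac{(h-\beta)^2}{2v}+p(\cosh h-1)\Big\}.$$

The minimizer $h$ lies strictly between $0$ and $\beta$, and $p\sinh h=(\beta-h)/v$. In particular $p|h|\le C\min(p,\tau^{-2})\le CJ_0(\theta_i)$.

An error implies $h\sum_jA_{ij}\tilde\sigma_j\le0$. By Chernoff's bound and (18), its probability given $\xi_i$, with $\|z_i\|\le R$, is at most

$$\min\Big\{1,\exp\sum_{j\notin B}P_{ij}(e^{-h\tilde\sigma_j}-1)\Big\}\le e^{-p\psi(t)+o(p|h|)},\qquad\psi(t)=[\cosh t-\cosh(t-h)]_+.$$

The function $\psi(t)=[2\sinh(h/2)\sinh(t-h/2)]_+$ is convex. Its tangent at $h$ gives $\psi(t)\ge\cosh h-1+(t-h)\sinh h$. Integrating over $t$ gives $\mathbb E[e^{-p\psi(t)}\mid\theta_i]\le e^{-J_0(\theta_i)}$. The event $\|z_i\|>R$ also has probability at most $e^{-J_0(\theta_i)}$.

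By Jensen's inequality, the conditional error probability is thus at most $2\mathbb Ee^{-(1-o(1))J_0(\theta)}\le\nu_{0,n}^{1-o(1)}$. This proves the first claim. Errors within a block are conditionally independent, so Hoeffding's inequality proves the second. ∎

**Remark C.1.** For $\beta>0$, the bound of [7] is

$$\overline\nu_n^\epsilon=\mathbb E\big[\mathbf 1(z\in\mathcal B_\epsilon)e^{-(1-\epsilon)nI(\alpha,z)/2}\big]+e^{-(1-\epsilon)\rho^2/(2\tau^2)}.$$

Here $z\sim N(\mu,\tau^2I)$, the ball $\mathcal B_\epsilon$ has center $\mu$ and radius $\rho\sqrt{1-\epsilon/4}$, and $I(\alpha,z)$ is the Rényi divergence of order $1/2$ between the laws of an edge to either community. On that ball, $t\ge\epsilon\beta/8$ and $nI(\alpha,z)/2=(1+o(1))p(\cosh t-1)$. Its complement has probability at most $e^{-(1-\epsilon/2)\rho^2/(2\tau^2)}$. Hence

$$\overline\nu_n^\epsilon\ge e^{c_\epsilon K}\,\mathbb Ee^{-p(\cosh t_+-1)}\ge e^{c_\epsilon K-o(K)}\nu_{0,n},$$

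where the last step restricts to $t\le h$ and $\theta\le2\bar\theta$. So $\overline\nu_n^\epsilon\ge\nu_{0,n}^{1-\epsilon'}\ge\nu_n^{1-\epsilon'}$ for some $\epsilon'>0$ and all large $n$.

## D Proof of Theorems 3.1 and 3.2

### D.1 From the tree to the network

Let $\mathcal N_L(j)$ be the ball of radius $L$ around $j$, marked with types, without the edges between nodes at distance $L$.

**Lemma D.1.** *Fix $L$. Keep each edge with probability $\gamma$, and suppose that $1\le D'=\gamma D\le n^{o(1)}$. Let $\phi$ be a function of marked balls, with $|\phi|$ at most the weight of the root. Then w.o.p., with failure probability uniform in $\phi$,*

$$\Big|\frac1n\sum_j\phi(\mathcal N_L(j))-\mathbb E\phi(\mathcal T(D',\pi))\Big|\le n^{-1/2000},$$

*where the tree is cut at depth $L$. If $\gamma=1$, the same holds with the exponential tree.*

*Proof.* First let $|\phi|\le1$, and put $a=\lceil n^{1/100}\rceil$. Sample $a$ roots independently and uniformly, and explore their balls in turn, breadth first. Exploring a node reveals its neighbors and their types. Abandon a ball as soon as its root was seen before, a new edge leads to a node seen before, or its total weight exceeds $a$.

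The explored nodes then number $O(a^2)$ and have total weight at most $a^2$. W.o.p. all weights are at most $n^{0.51}$, and all nodes of weight at most $a$ have degree at most $a^2$. Stop the whole process if a violation is seen. Until then, $O(a^4)$ nodes are seen.

Given the past, unseen nodes have independent types. Relative to its prior, the type of an unseen node $v$ has density proportional to $\prod_{u\text{ explored}}(1-\gamma P_{uv})$. This density is $1+O(a^2D'W_v/n)$. For the next explored node we therefore have three bounds.

- It has a new edge to a seen node with probability $O(a^5D'n^{-0.49})$.
- Each unseen node is independently its neighbor with probability $O(aD'/n)$. By the Bernoulli–Poisson coupling, the types of the new neighbors are within $O(a^2D'^2/n)$ in total variation of a Poisson process.
- The intensity of that process differs from (2) by total mass $O(a^5D'^2/n)$. If $\gamma=1$, replacing $\kappa$ by $e^{z^\top Hz'}$ costs a further $O(a^2D^2/n)$.

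Each step can thus be coupled to the tree with failure probability at most $n^{-0.4}$. By (12), the tree has weight above $a$ with probability $O(D'^L/a)$. Given the past, the next ball therefore equals a fresh copy of the tree with probability at least $1-a^{-1/2}$.

By the Azuma–Hoeffding inequality, w.o.p. the mean of $\phi$ over the sampled balls is within $Ca^{-1/3}$ of $\mathbb E\phi(\mathcal T)$. It is also w.o.p. within $a^{-1/3}$ of the mean over all nodes.

For general $\phi$, apply this to $n^{-1/1000}\phi\mathbf 1(W\le n^{1/1000})$. Bound the remainder by Lemma C.1 and $\mathbb EW^2\le C$. ∎

### D.2 Proof of Theorem 3.1

Fix $\eta>0$. We show that the risk is at most $\nu_ne^{2\eta K}+n^{-a}$ for large $n$. By Lemma A.1(b), this gives the first claim.

Choose $\bar\lambda\ge C_1/\eta$ large, and then $L\ge d$ large. In Algorithm 3, $\lambda'=D'\tau^4=(1+o(1))\min(\lambda,\bar\lambda)$. Lemma A.1(a), together with Lemma A.1(d) for $\lambda>\bar\lambda$ and Lemma 3.1 for $\lambda\le\bar\lambda$, lets us arrange that

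$$\mu^\top G\big(\lambda'\theta^\circ H\mathcal F_{\lambda'}^L(0)H\big)\mu\ge2\tau^2J(\theta^\circ)-\eta\tag{19}$$

for all $\theta$ and all large $n$.

If $\lambda<1/\bar\lambda$, the bound follows from Proposition 3.1 and Lemma A.1(c). If $\lambda\ge1/\bar\lambda$ and $\tau<1/\log n$, then $\nu_{0,n}\le e^{-c\log^2n}$, and Proposition 3.1 again suffices. In the remaining case $K=\tau^{-2}\le\log^2n$ and $\lambda'\asymp1$. Call a quantity *negligible* if it is $O(\tau^k)$ for every $k$. Both $n^{-c}$ and $e^{-cK}$ are negligible.

**Step 1: messages in the network.** Fix a block. By Proposition 3.1, w.o.p. $\tilde\sigma$ has negligible loss. As before, suppose that it is close to $\sigma$. Then $\hat\pi-\pi$ is negligible too.

For any fixed $k$, Lemma D.1 and (12) show that w.o.p. only a fraction $O(\tau^{k-8L})$ of the nodes $j$ have more than $\tau^{-k}$ nodes in $\mathcal N_{2L}(j)$. A mislabelled node lies in $\mathcal N_L(j)$ for at most $\tau^{-k}$ of the remaining $j$, because any two such $j$ are within distance $2L$. Hence using the true labels, with the same tables, changes a negligible fraction of the $x_j$. By (16), these nodes carry a negligible fraction of the weight.

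Regard the tables as generated in advance for each of the at most $n+1$ values of $\hat\pi$. Lemma D.1 applies to all of them by a union bound. By (12), the trees with proportions $\pi$ and $\hat\pi$ can be coupled to depth $L$ with failure probability $O(D'^L|\hat\pi_+-\pi_+|)$, which is negligible. Since $\|x_j\|\le\tau^{-1/2}$ and $\mathbb EW^2\le C$, these three approximations change the averages of $\theta_j\kappa x_j$ and $\theta_j\kappa x_jx_j^\top$ negligibly.

Thus (15) gives, for each value $(\omega,z)\in\mathcal D$ of $(\omega_i,z_i)$, w.o.p.

$$\sum_{j\notin B}\gamma P_{ij}x_j=D'\theta\tau\big(\Gamma_L(t)Hz+o(1)\big),\qquad\sum_{j\notin B}\gamma P_{ij}x_jx_j^\top=D'\theta\big(\Gamma_L(t)+o(1)\big).\tag{20}$$

The error terms and failure probabilities are uniform on $\mathcal D$.

**Step 2: one row.** Condition on $\xi_i$, the tables, and the subnetwork with its types and thinning, so that (18) and (20) hold. The $A'_{ij}$ are then independent. Take $\sigma_i=1$; for $\sigma_i=-1$, use the direction $-\mu$ in the final Chernoff bound. Put

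$$r=\min\Big\{1,\frac{2\bar\theta}{\theta\cosh t}\Big\},\qquad M=r\lambda'\theta H\Gamma_L(t)H,\qquad Y=r\tau^3\sum_{j\notin B}A'_{ij}Hx_j.$$

The matrix $M$ is bounded. Since $r\theta\cosh t\ge\theta^\circ$, Lemma 3.2 and (19) give

$$\mu^\top G(M)\mu\ge2\tau^2J(\theta^\circ)-\eta-o(1).\tag{21}$$

As $\tau\|x_j\|\le\tau^{1/2}$, (20) gives, uniformly over bounded $u$,

$$\log\mathbb Ee^{u^\top Y/\tau^2}\le\sum_j\gamma P_{ij}\big(e^{r\tau u^\top Hx_j}-1\big)\le\tau^{-2}\Big(u^\top Mz+\tfrac12u^\top Mu+o(1)\Big).\tag{22}$$

In particular $\|Y\|\le C$, except with probability $e^{-\|\mu\|^2/\tau^2}$.

By Bernstein's inequality, except with probability $Ce^{-c\tau^{-5/2}}$, the counts $N_\pm$ are within a factor $1\pm\tau^{1/4}$ of their means and $(r/\hat r)\hat M$ is within $\tau^{1/4}$ of its mean. For the latter, the summands are at most $\tau^3$ and their total mean is bounded. On these events, (18) and (20) give $\hat r/r=1+o(1)$, $\hat M=M+o(1)$ and $\hat\zeta=\zeta+o(1)$, where $\zeta=(I-\Pi)z$. With $w=V(M)\mu$, we get

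$$\mu^\top\hat z=\mu^\top\zeta+w^\top(Y-M\zeta)+o(1).$$

By (11), $\mu^\top\zeta+w^\top M(z-\zeta)=(\mu-w)^\top z$. Taking $u=-w$ in (22), the conditional error probability is at most

$$\exp\Big\{-\tau^{-2}\Big[(\mu-w)^\top z-\tfrac12w^\top Mw-o(1)\Big]\Big\}+2e^{-\|\mu\|^2/\tau^2}.$$

**Step 3: averaging over the position.** By (10), $(\mu-w)^\top\mu=\mu^\top G(M)\mu=\|\mu-w\|^2+w^\top Mw$. Hence, pointwise in $z$,

$$\tfrac12\|z-\mu\|^2+(\mu-w)^\top z-\tfrac12w^\top Mw\ \ge\ (\mu-w)^\top\mu-\tfrac12\|\mu-w\|^2-\tfrac12w^\top Mw\ =\ \tfrac12\mu^\top G(M)\mu.$$

Integrate against the $N(\mu,\tau^2I)$ density over $\|z\|\le R$, use (21), and add $\mathbb P(\|z\|>R)$. Apart from the events excluded w.o.p., the error probability given $\theta$ is at most

$$C\tau^{-d}e^{-J(\theta^\circ)+\eta K}+3e^{-\|\mu\|^2/\tau^2}.$$

Averaging over $\theta$ with Lemma A.1(a),(b) proves the risk bound.

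For the second claim, tune the algorithm for $\epsilon/2$. If $\nu_n^{1-\epsilon}\ge1/n$, apply Markov's inequality. Otherwise $\mathbb P(\ell>0)\le n\mathbb E\ell\le\nu_n^{\epsilon/2}+o(1)$. ∎

### D.3 Proof of Theorem 3.2

Draw $\sigma$ uniformly from the class, and let $\sigma^i$ be $\sigma$ with entry $i$ reversed. Binomial weights decrease away from the center and $n\delta_n\to\infty$. So with probability $1-o(1)$, every $\sigma^i$ is also in the class. In Steps 2–5 we fix such a $\sigma$. The prior odds for each $\sigma_i$, given the other labels, then equal 1.

**Step 1: reduction to ambiguous nodes.** Fix $\eta>0$ with $\nu_n^\epsilon\le e^{-8\eta K}$. For each $i$, let $\mathcal G_i$ be a $\sigma$-field containing $A$, the other labels, and any randomization used by the estimator. Call $i$ *ambiguous* if, given $\mathcal G_i$, its wrong label is at least $e^{-3\eta K}$ times as likely as its true one. Let $Z$ be the number of ambiguous nodes, and let $\mathsf e=\mathsf e(\sigma)=n\ell(\sigma,\hat\sigma)$.

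For an integer $k\le n/4$, put $f_i(\sigma)=\mathbf 1\{\mathsf e(\sigma)\le k,\ \mathsf e(\sigma^i)=\mathsf e(\sigma)+1\}$. Conditioning on $\mathcal G_i$ gives

$$\mathbb E[\mathbf 1(i\text{ ambiguous})f_i(\sigma)]\le e^{3\eta K}\,\mathbb Ef_i(\sigma^i).$$

If $\mathsf e\le k$, then $f_i(\sigma)=1$ for all but $\mathsf e$ indices. On the other hand, $f_i(\sigma^i)=1$ requires that $\mathsf e\le k+1$ and that $i$ be misclustered. Summing over $i$,

$$\mathbb E[(Z-\mathsf e)_+\mathbf 1(\mathsf e\le k)]\le e^{3\eta K}\,\mathbb E[\mathsf e\,\mathbf 1(\mathsf e\le k+1)].$$

With $k=\lfloor n/4\rfloor$ this gives $\mathbb EZ\le(4+e^{3\eta K})\mathbb E\mathsf e$. For general $k$ and $Z_0>k$ it gives

$$\mathbb P(\mathsf e\le k)\le\mathbb P(Z<Z_0)+e^{3\eta K}\frac{k+1}{Z_0-k}.$$

Take $Z_0=n\nu_ne^{-4\eta K}$ and $k=\lfloor n\nu_n^{1+\epsilon}\rfloor$. Both assertions of the theorem follow once we choose the $\mathcal G_i$ so that

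$$\mathbb EZ\ge Z_0,\qquad\text{and}\qquad\mathbb P(Z\ge Z_0)\to1\ \text{ if }Z_0\to\infty.\tag{23}$$

Passing to subsequences, we may assume that $\lambda\to\infty$ or $\lambda=O(1)$.

**Step 2: the case $\lambda\to\infty$.** Let $\mathcal G_i$ also reveal all $\omega_j$ and the projections of all $z_j$ on the range of $H$. Given these, $A$ is independent of $\sigma$. The odds of the wrong label are $\exp(-2\sigma_i\mu_H^\top z_i/\tau^2)$. They exceed 1 independently over $i$, each with probability $\mathbb P(N(0,1)>\|\mu_H\|/\tau)$. By Lemma A.1(d) this is $\nu_ne^{o(K)}$, which proves (23).

**Step 3: a least favorable position.** From now on $\lambda=O(1)$. Then

$$D\le CK^2=n^{o(1)},\qquad \tau^2\le CK/D,\qquad \log D=o(K).$$

Cut $[e^{\omega_{\min}},2\bar\theta]$ into $O(K)$ intervals on each of which $J$ varies by at most 1. By Lemma A.1(b), some right endpoint $\vartheta$ satisfies

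$$\mathbb P(\theta\le\vartheta)e^{-J(\vartheta)}\ge\nu_ne^{-o(K)}.\tag{24}$$

Let $z_*$ attain $J(\vartheta)$, and put $t_*=t(z_*)$. We have $\|z_*-\mu\|\le\|\mu\|$. The stationarity equation for (7) shows that $z_*-\mu\in\mathcal H$ and $D|\sinh t_*|\le C\tau^{-2}$. Hence $Hz_*\in\mathcal H$ and $|t_*|\le CK/D$.

Fix a large $L$ and put $b=2L+6$. Let $T$ be the first $\lceil nD^{-2b-6}\rceil$ nodes. Balls and distances now refer to the subnetwork on $T^c$. We compare it to the exponential tree with $D'=|T^c|e^{2\bar\alpha}=(1+o(1))D$ and the label proportions of $T^c$. The root of this tree has type $\xi'$.

Let $\chi$ indicate that $\|g\|\le1/\tau$ at all vertices of depth less than $L$. The computation behind (12) gives $\mathbb P^*(\chi=0)\le CD^Le^{-c/\tau^2}$. Put $O=(O_L,\chi)$ and $m=\mathbb E[g'\mid O]$. Revealing $\chi$ changes the conditional mean by $o_P(1)$, hence by $o(1)$ in $L^2(\mathbb P^*)$ since fourth moments are bounded. So (6) still holds. By Lemma 3.1, we can choose $L$ so that $\tilde Q=\mathbb E[\theta'mm^\top]$ satisfies

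$$D\tau^2\vartheta\,z_*^\top H(\tilde Q-Q_\lambda)Hz_*\le\eta K\tag{25}$$

for large $n$. Define

$$\mathsf M(z)=\mathbb E[e^{z^\top Hz'}\mid O],\qquad y=\tfrac12\log\frac{\mathsf M(-z_*)}{\mathsf M(z_*)},\qquad \mathsf B=\sqrt{\mathsf M(z_*)\mathsf M(-z_*)}.$$

By Jensen's inequality, the third derivative of $r\mapsto\log\mathbb E[e^{rz_*^\top Hg'}\mid O]$ on $[-1,1]$ is bounded in every $L^p(\mathbb P^*)$. In every such norm, therefore,

$$y=-s't_*-\tau z_*^\top Hm+O(\tau^3),\qquad \mathsf B=1+\tfrac12\tau^2\operatorname{Var}(z_*^\top Hg'\mid O)+O(\tau^3).$$

Using $\mathbb E[\theta'm]=0$, $\mathbb Es'=o(1)$ and $|t_*|+\tau^2\le CK/D$, we obtain

$$\begin{aligned}\mathbb E[\theta'\mathsf M(\pm z_*)]&=\bar\theta\cosh t_*+\tfrac12\tau^2\bar\theta\|Hz_*\|^2+o(K/D),\\ \mathbb E[\theta'\mathsf B]&=\bar\theta+\tfrac12\tau^2z_*^\top H(\bar\theta I-\tilde Q)Hz_*+o(K/D),\\ \mathbb E[\theta'\mathsf By]&=o(K/D),\qquad\mathbb E[\theta'\mathsf By^2]=O(K/D).\end{aligned}\tag{26}$$

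**Step 4: probability of a confusing row.** Call $j\notin T$ *good* if $\mathcal N_L(j)$ is a tree with $\chi=1$ and $\mathcal N_{2L}(j)$ has total weight at most $D^b$. By (12), the root of the tree is good with $\mathbb P^*$-probability $1-O(D^{-6})$. For good $j$, let $\mathsf M_j,y_j$ be the functions above evaluated on its ball. Since $\chi=1$, the function $\log\mathsf M_j$ is $C$-Lipschitz and $|y_j|\le C$.

For $i\in T$ and a large constant $C_2$, let $\mathcal A_i$ be the event that:

- $\theta_i\le\vartheta$ and $\|z_i-\sigma_iz_*\|\le\tau/D$;
- node $i$ has at most $C_2D$ neighbors in $T^c$, all good and at pairwise distances above $2L$;
- $|\sum_{j\notin T}A_{ij}y_j|\le\eta K$.

Condition on the subnetwork on $T^c$ and its types. The $\mathcal A_i$ are then independent. Take $\sigma_i=1$; otherwise replace $z_*$ by $-z_*$. Since $\|z_*-\mu\|^2/\tau^2\le2J(\vartheta)\le CK$, the first requirement has probability at least

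$$\mathbb P(\theta\le\vartheta)\exp\{-\|z_*-\mu\|^2/(2\tau^2)-o(K)\}.$$

Uniformly over types $\xi_i$ meeting it, w.o.p. $\max_{j\notin T}P_{ij}\le n^{-0.48}$. For each bounded function $\phi$ of $\mathcal N_{2L}(j)$, Lemmas C.1 and D.1 also give, w.o.p.,

$$\sum_{j\notin T}P_{ij}\phi_j=D'\theta_i\,\mathbb E[\theta'e^{z_*^\top Hz'}\phi]+O(1).\tag{27}$$

We use $\phi=1$ and $\phi=\mathbf 1(\text{good})e^yy^p$ for $p=0,1,2$. For the latter, Cauchy–Schwarz shows that the expectation in (27) is $\mathbb E[\theta'\mathsf By^p]+O(D^{-3})$.

Tilt the law of the row $(A_{ij})_{j\notin T}$ by $\exp(\sum_jA_{ij}y_j)\mathbf 1(\text{all neighbors are good})$. By (26) and (27), the normalizing constant is

$$\prod_{j\notin T}\big(1-P_{ij}+P_{ij}e^{y_j}\mathbf 1(j\text{ good})\big)=\exp\Big\{-D\theta_i\Big[\bar\theta(\cosh t_*-1)+\tfrac12\tau^2z_*^\top H\tilde QHz_*\Big]+o(K)\Big\}.$$

Under the tilted law the entries are independent, with means $(1+O(n^{-0.48}))P_{ij}e^{y_j}\mathbf 1(j\text{ good})$. The sum $\sum_jA_{ij}y_j$ has mean $o(K)$ and variance $O(K)$. The degree has mean and variance $O(D)$. The expected number of pairs of neighbors within distance $2L$ is $O(D^{b+2}/n)$. So the last two requirements have tilted probability $1-o(1)$.

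Undoing the tilt costs the normalizing constant and a factor at least $e^{-\eta K}$. With (24) and (25), we conclude that w.o.p. each $\mathcal A_i$ has conditional probability at least $\nu_ne^{-3\eta K}$.

Let $I_i$ be the set of nodes of $T^c$ at distance less than $L$ from a neighbor of $i$ in $T^c$. On $\mathcal A_i$ its weight is $O(D^{b+1})$. Let $\mathcal A'_i$ be the part of $\mathcal A_i$ on which no edge joins $T\setminus\{i\}$ to $I_i\cup\{i\}$. Given $\mathcal A_i$, such an edge exists with probability $O(|T|D^{b+2}/n)=o(1)$.

Since $|T|=ne^{-o(K)}$, the count $\sum_{i\in T}\mathbf 1(\mathcal A_i')$ satisfies (23). For the statement in probability, apply Chebyshev's inequality to $\sum_i\mathbf 1(\mathcal A_i)$ and Markov's inequality to $\sum_i\mathbf 1(\mathcal A_i\setminus\mathcal A_i')$.

**Step 5: a confusing row is ambiguous.** For $i\in T$, let $\mathcal G_i$ additionally reveal:

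- all the $\omega_u$, and the vector $\sigma_iz_i$, which is independent of $\sigma_i$;
- $g_u$ for $u\notin I_i\cup\{i\}$, and $(I-\Pi)g_u$ for $u\in I_i$;
- the indicator $\chi$ for the ball of each neighbor of $i$ in $T^c$.

The set $I_i$ is a function of $A$. It remains to show that w.o.p. every $i$ for which $\mathcal A'_i$ occurs is ambiguous.

Write $\ell_{uv}=\alpha_u+\alpha_v+z_u^\top Hz_v$. On $\mathcal A_i'$, the posterior density of $(\sigma_i,(\Pi g_u)_{u\in I_i})$ is proportional to

$$\prod_{u\in I_i}e^{-\|\Pi g_u\|^2/2}\mathbf 1(\|g_u\|\le1/\tau)\ \prod_{\text{edges }uv}e^{z_u^\top Hz_v}\ \exp\Big\{-\sum_{\text{pairs }uv}\log(1+e^{\ell_{uv}})\Big\}.\tag{28}$$

The edges and pairs here are those meeting $I_i\cup\{i\}$.

Let $\Lambda(\theta,z)=D'\theta\,\mathbb E[\theta'e^{z^\top Hz'}]$ be the mean number of children in the exponential tree. The average of $\theta_ve^{z^\top Hz_v}$ over $v\in T^c$ is w.o.p. $C$-Lipschitz on $\|z\|\le R$. Applying Lemma C.1 on a $1/n$-net, it is w.o.p. within $Cn^{-1/5}$ of its mean uniformly on that ball.

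By (16), $T$ has weight $O(nD^{-b-3})$. Also $\sum_{u\in I_i\cup\{i\}}\theta_u=O(D^{b+1})$, and every $e^{\ell_{uv}}$ in (28) is at most $n^{-0.48}$. Uniformly over the support of (28), therefore,

$$\sum_{\text{pairs }uv}\log(1+e^{\ell_{uv}})=\sum_{u\in I_i\cup\{i\}}\Lambda(\theta_u,z_u)+O\big(D^{b+2}(D^{-b-3}+n^{-1/5})\big).$$

The error is $o(1)$.

In the exponential tree, the conditional density of the hidden coordinates given $O$, with $\chi=1$, has the same Gaussian, indicator and edge factors as (28). It also has a factor $e^{-\Lambda(\theta_u,z_u)}$ for each vertex of depth less than $L$. On $\mathcal A'_i$ the neighbors' balls are disjoint trees. So, up to a factor $e^{o(1)}$, (28) is proportional to the product of these conditional densities times $e^{-\Lambda(\theta_i,z_i)}\prod_{j:A_{ij}=1}e^{z_i^\top Hz_j}$.

Reversing $\sigma_i$ reverses $z_i$. Integrating out the hidden coordinates, the odds of the wrong label are

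$$e^{\Lambda(\theta_i,z_i)-\Lambda(\theta_i,-z_i)+o(1)}\prod_{j:A_{ij}=1}\frac{\mathsf M_j(-z_i)}{\mathsf M_j(z_i)}=\exp\Big\{2\sigma_i\sum_{j\notin T}A_{ij}y_j+o(K)\Big\}\ge e^{-3\eta K}.$$

The equality uses the first line of (26), and the fact that replacing $z_i$ by $\sigma_iz_*$ changes the logarithm by $O(1)$. Thus $i$ is ambiguous. This proves (23) and the theorem. ∎
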